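# SELF-SIMILAR MEASURES IN COMPLETE METRIC SPACES ARE MYCIELSKI-REGULAR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Draw points $x_0,x_1,\ldots$ independently from a probability measure $\mu$ on a metric space, and let $f_n(x)$ be the value of $f$ at the point nearest to $x$ among the first $n$. The measure is Mycielski-regular if, for each measurable $f$, almost surely $f_n\to f$ in measure. We prove that every self-similar measure generated by finitely many contracting similitudes of a complete metric space is Mycielski-regular, whatever the weights and overlaps. More generally, for a finite system of contractions with bounded distortion, the projection of any ergodic measure is exact dimensional, and it is Mycielski-regular if its dimension is positive. Examples show that regularity can fail in dimension zero, and that Lebesgue's density theorem can fail for a self-similar measure.

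Mathematical Reviews subject classification: Primary: 28A80; Secondary: 28A15, 37C45, 60D05
Key words: self-similar measures, Voronoi tessellations, nearest neighbors, exact dimension

## 1 Introduction

Let $(X,\rho)$ be a metric space, $\mu$ a Borel probability measure on $X$, and $B(x,r)$ the closed ball with center $x$ and radius $r$. The measure is *exact dimensional*, of dimension $s$, if
$$\lim_{r\to0}\frac{\log\mu(B(x,r))}{\log r}=s\quad\text{for $\mu$-almost every }x .$$
It satisfies the *density theorem* if $\mu(E\cap B(x,r))/\mu(B(x,r))\to 1_E(x)$ almost everywhere as $r\to0$, for every Borel set $E$.

Mycielski [13] considered a simple way of learning a function $f:X\to\mathbb R$ from its values at $x_0,\ldots,x_{n-1}$. One predicts $f_n(x)=f(x_k)$, where $x_k$ is the nearest of these points to $x$, with ties going to the least index. He proved the following, which we quote from [1].

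**Theorem 1.1.** *If $x_0,x_1,\ldots$ are drawn independently from a Radon probability measure on $\mathbb R^d$ and $f$ is measurable, then $f_n(x_n)-f(x_n)\to0$ in probability.*

He suggested that $f_n\to f$ in measure along almost every sequence. Fremlin [7] named the measures with this property *Mycielski-regular*. He showed that it suffices to have *moderated Voronoi tessellations*, and he proved regularity for all Radon probability measures on the line and for Lebesgue measure on a cube. Bass [1] proved it for normalized Hausdorff measure on a self-similar subset of $\mathbb R^d$ satisfying the open set condition. His proof uses two facts: a ball meets boundedly many pieces of its own size, and pieces of comparable size have comparable mass.

General results on nearest neighbors usually rest on a covering property of the space, as in Stone [16], or on differentiation of integrals, as in [2, 3]. Some hypothesis is needed. Pestov [15], breaking ties at random, showed that the noiseless nearest neighbor classifier is consistent for every measure on a complete separable space exactly when the space is $\sigma$-finite dimensional in the sense of Nagata. This excludes infinite-dimensional Hilbert space and the Heisenberg group with its Korányi metric. Györfi, Pestov, Walk and Weiss [8] give conditions on an individual measure for convergence in mean, and ask how to verify them from explicit properties of the measure.

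We show that self-similarity alone is enough. Take any complete metric space and finitely many contracting similitudes of it, or more generally contractions with bounded distortion. No separation is assumed. Let $\mu$ be the projection to the invariant set of an ergodic measure on the shift space.

- The measure $\mu$ is exact dimensional, and its dimension is its projection entropy divided by its Lyapunov exponent (Theorem 3.3). Feng and Hu [5] proved this for $C^1$ conformal systems in $\mathbb R^d$, using Euclidean differentiation of measures. We know of no earlier version for overlapping systems in general metric spaces.
- If the dimension is positive, then $\mu$ has moderated Voronoi tessellations and is Mycielski-regular, with exponential probability bounds (Theorem 4.2).
- Consequently every self-similar measure is Mycielski-regular (Corollary 4.5).

Two examples follow the proof. The first is a self-similar measure, with equal weights and the open set condition, for which the density theorem is false. Thus the differentiation arguments cited above are unavailable in our setting. The second is an ergodic measure of dimension zero, on the same set, which is not Mycielski-regular.

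The main difficulty is that a sample of size $n$ examines $\mu$ near $x$ at the radius where $\mu(B(x,r))$ crosses $1/n$. Exact dimensionality allows the mass to fall in rare large jumps, and a jump is just where a given level is likely to be crossed. We control this by counting the crossings of a level in two ways, first by extending words to the left and then by extending them to the right.

## 2 Foundations

Measures are completed when necessary, and $\operatorname{Card}$ denotes cardinality. For finite measures $\alpha$ and $\beta$, we write $d\beta/d\alpha$ for the density of the part of $\beta$ that is absolutely continuous with respect to $\alpha$. Put $\lambda=\mu^{\mathbb N}$, and for $\omega=(x_i)_{i\ge0}$ put $\omega[n]=\{x_0,\ldots,x_{n-1}\}$. The next three definitions are Fremlin's [7].

**Definition 2.1.** For $z\in\omega[n]$, the *Voronoi tile* $V(\omega{\restriction}n,z)$ consists of those $x$ for which $z$ is the first nearest point to $x$ among $x_0,\ldots,x_{n-1}$. The tiles partition $X$, and $f_n=f(z)$ on $V(\omega{\restriction}n,z)$.

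**Definition 2.2.** The measure $\mu$ is *Mycielski-regular* if, for every measurable $f:X\to\mathbb R$, we have $f_n\to f$ in $\mu$-measure for $\lambda$-almost every $\omega$.

**Definition 2.3.** Let $H_{n,M}(\omega)$ be the union of those punctured tiles $V(\omega{\restriction}n,z)\setminus\{z\}$ whose measure is at least $M/n$. The measure $\mu$ has *moderated Voronoi tessellations* if for each $\epsilon>0$ there is $M$ with
$$\sum_{n\ge1}\lambda\{\omega:\mu(H_{n,M}(\omega))\ge\epsilon\}<\infty .$$

### 2.1 A Condition on Balls of Equal Mass

For $0<u<1$ let
$$R(x,u)=R_\mu(x,u)=\min\{r\ge0:\mu(B(x,r))\ge u\}.$$
This is a $1$-Lipschitz function of $x$.

**Definition 2.4.** We call $\mu$ *mass-doubling* if for all $\kappa\ge1$ and $\epsilon>0$ there is $A\ge1$ such that
$$\mu\{x:\mu(B(x,\kappa R(x,u)))>Au\}\le\epsilon\quad\text{for all sufficiently small }u. \tag{1}$$

This condition also controls predictions made from approximately nearest points. For $c\ge1$, let $E_n(\omega;f,c,\epsilon)$ be the set of $x$ for which some $z\in\omega[n]$ satisfies
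$$\rho(x,z)\le c\,\rho(x,\omega[n])\quad\text{and}\quad|f(z)-f(x)|\ge\epsilon .$$
It contains $\{x:|f_n(x)-f(x)|\ge\epsilon\}$, however ties are broken.

**Theorem 2.5.** *Let $\mu$ be a mass-doubling probability measure on a compact metric space $X$, and let $\epsilon>0$.*

*(a) There are $M,\gamma>0$ such that $\lambda\{\mu(H_{n,M})\ge\epsilon\}\le e^{-\gamma n}$ for all large $n$.*

*(b) For each measurable $f$ and each $c\ge1$ there is $\gamma>0$ such that $\lambda\{\mu(E_n(\omega;f,c,\epsilon))\ge\epsilon\}\le e^{-\gamma n}$ for all large $n$.*

*In particular, $\mu$ has moderated Voronoi tessellations and is Mycielski-regular.*

We use McDiarmid's inequality [12]. If a function of $n$ independent variables changes by at most $d$ when one variable is changed, then it exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/(nd^2))$. The sets $T(z)$ below are truncated forms of the reverse neighborhoods used in [8], an idea that goes back to [16].

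PROOF. We may assume that $\epsilon<1$ and that $f$ is Borel. For (a) take $c=1$. Let $b=\log(8/\epsilon)$, and obtain $A$ from (1) with $3c$ and $\epsilon/8$. For large $n$ put $R(x)=R(x,b/n)$ and
$$G=\{x:\mu(B(x,3cR(x)))\le Ab/n\},\qquad T(z)=\{x\in G:\rho(x,z)\le cR(x)\}.$$
If $T(z)\ne\varnothing$, choose $x\in T(z)$ with $2R(x)\ge\sup_{T(z)}R$. Then $T(z)\subseteq B(x,3cR(x))$. Hence
$$\mu(T(z))\le Ab/n\quad\text{for every }z. \tag{2}$$

Let $O=\{x\in G:\rho(x,\omega[n])>R(x)\}$. The mean of $\mu(O)$ is at most $(1-b/n)^n\le\epsilon/8$. Replacing $x_i$ by $x_i'$ adds to $O$ a subset of $T(x_i)$ and removes a subset of $T(x_i')$, so it changes $\mu(O)$ by at most $Ab/n$. Therefore, outside an event of probability at most $\exp(-\epsilon^2n/(32A^2b^2))$, the set $Z=O\cup(X\setminus G)$ satisfies
$$\mu(Z)\le3\epsilon/8. \tag{3}$$

For (a), note that $V(\omega{\restriction}n,z)\subseteq T(z)\cup Z$. By (2), a punctured tile of measure at least $2Ab/n$ has at least half its mass in $Z$. With $M=2Ab$, (3) gives $\mu(H_{n,M})\le2\mu(Z)<\epsilon$.

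For (b), let $\eta=\epsilon/(8Ab)$. By Lusin's theorem, $f$ is continuous on some compact $L\subseteq\operatorname{supp}\mu$ with $\mu(X\setminus L)\le\eta$. By compactness, $R(x,b/n)\to0$ uniformly on $\operatorname{supp}\mu$. So for all large $n$,
$$E_n(\omega;f,c,\epsilon)\subseteq Z\cup(X\setminus L)\cup\bigcup_{i<n,\ x_i\notin L}T(x_i).$$
Outside an event of probability at most $e^{-2\eta^2n}$, the last union has at most $2\eta n$ terms. By (2) and (3), the right side then has measure at most $3\epsilon/8+\epsilon/8+\epsilon/4<\epsilon$. The Borel–Cantelli lemma now gives Mycielski-regularity. □

### 2.2 Self-Similar Measures without Separation

Let $\phi_1,\ldots,\phi_l$ be contractions of a complete metric space. There is a unique nonempty compact *invariant set* $C=\bigcup_i\phi_i(C)$ [10]. All our measures live on $C$, so we take $X=C$. A one-point space makes regularity and exact dimensionality trivial. We exclude it and normalize $\operatorname{diam}C=1$.

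For a word $w=w_1\ldots w_k$, of length $|w|=k\geq 0$, put $\phi_w=\phi_{w_1}\circ\cdots\circ\phi_{w_k}$ and $C_w=\phi_w(C)$. Let $r_w$ be the Lipschitz constant of $\phi_w$ on $C$. The system has *bounded distortion* if all $r_i>0$ and there is $D\ge1$ such that
$$D^{-1}r_w\,\rho(x,y)\le\rho(\phi_wx,\phi_wy)\le r_w\,\rho(x,y)\quad\text{for all $w$ and all }x,y\in C. \tag{4}$$
Similitudes are the case $D=1$. It follows from (4) that
$$D^{-1}r_wr_v\le r_{wv}\le r_wr_v .$$
Put $r_*=\max_ir_i<1$, and fix an integer $a$ with $10Dr_*^a\le1$.

Let $\sigma$ be the shift on sequences $\xi=\xi_1\xi_2\ldots$ of letters $1,\ldots,l$. Write $\xi|k=\xi_1\ldots\xi_k$, and let $[w]$ be the set of sequences beginning with $w$. The coding map $\pi$ is defined by $\{\pi\xi\}=\bigcap_kC_{\xi|k}$.

Let $m$ be an ergodic $\sigma$-invariant probability measure. Its *projection* is $\mu=m\circ\pi^{-1}$, and we put $\mu_w=\mu\circ\phi_w^{-1}$. If $m$ is the Bernoulli measure with positive weights $p_1,\ldots,p_l$, then $\mu=\sum_ip_i\mu_i$. If moreover the maps are similitudes, $\mu$ is called a *self-similar measure*.

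By the subadditive ergodic theorem, $-\frac1k\log r_{\xi|k}$ converges almost everywhere to a constant $\chi\in(0,\infty)$, the *Lyapunov exponent*. Following [5], the *projection entropy* is
$$h=H(\xi_1\mid\pi\sigma\xi)-H(\xi_1\mid\pi\xi),$$
where $H(\cdot\mid\cdot)$ is conditional Shannon entropy under $m$.

To measure the mass near a piece, including the mass that overlapping pieces contribute, put
$$\widehat C_w=\{x\in C:\rho(x,C_w)\le r_w\},\qquad I(w)=-\log\mu(\widehat C_w),\qquad I_k(\xi)=I(\xi|k).$$
We have $0\le I(w)\le-\log m[w]$. Also $\widehat C_{wv}\subseteq\widehat C_w$, so $I_k$ is nondecreasing in $k$. Finally,
$$B(x,r_w)\subseteq\widehat C_w\subseteq B(x,2r_w)\quad\text{for }x\in C_w. \tag{5}$$

## 3 Self-Similar Measures and Exact Dimension

Throughout this section the system has bounded distortion, $m$ is ergodic, and $\mu$ is its projection. The plan of the proof is that of Feng and Hu [5], who draw on Ledrappier and Young [11]. In place of differentiation we use the following lemma, which holds without geometric assumptions because one of the two balls is enlarged. Part (a) is the modified maximal inequality of Nazarov, Treil and Volberg [14].

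**Lemma 3.1.** *Let $\alpha,\beta$ be finite Borel measures on $C$.*

*(a) For $\theta>0$, the set of $x$ such that $\beta(B(x,r))\ge\theta\,\alpha(B(x,5r))$ for some $r>0$ has outer $\alpha$-measure at most $\beta(C)/\theta$.*

*(b) For $\alpha$-almost every $x$,*
$$\limsup_{r\to0}\frac{\beta(B(x,r))}{\alpha(B(x,5r))}\le\frac{d\beta}{d\alpha}(x).$$

PROOF. In (a) the radii may be taken at most $1$. By the $5r$-covering theorem [9, Theorem 1.2], there are countably many disjoint balls $B(x_i,t_i)$ with the stated property such that the balls $B(x_i,5t_i)$ cover the set. Summing over $i$ proves (a).

For (b), let $c>0$ be rational, and let $F$ be a nonempty closed subset of $\{d\beta/d\alpha<c\}$ which is null for the singular part of $\beta$. Let $\beta_\delta$ be the restriction of $\beta$ to $\{z:0<\rho(z,F)\le\delta\}$. For $x\in F$ and $r\le\delta$,
$$\beta(B(x,r))\le c\,\alpha(B(x,5r))+\beta_\delta(B(x,r)).$$
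By (a), the upper limit exceeds $c+\theta$ on a subset of $F$ of measure at most $\beta_\delta(C)/\theta$. This tends to $0$ with $\delta$, so the upper limit is at most $c$ almost everywhere on $F$. By inner regularity, countably many such sets $F$ cover $\alpha$-almost all of $\{d\beta/d\alpha<c\}$. □

The enlargement of the ball costs $a$ letters in the next lemma. What matters is that $a$ does not depend on $j$.

**Lemma 3.2.** *There is $S\in L^1(m)$ with $\int S\,dm=h$ and the following property. Put $S_j=\sum_{i=0}^{j-1}S\circ\sigma^i$. For each $j\ge1$ there are integrable functions $e_{j,0}\ge e_{j,1}\ge\cdots$, tending to $0$ almost everywhere, such that for almost every $\xi$ and all $k\ge0$,*
$$I_{j+k}(\xi)\le I_{k+a}(\sigma^j\xi)+S_j(\xi)+e_{j,k}(\xi), \tag{6}$$
$$I_{j+k+a}(\xi)\ge I_k(\sigma^j\xi)+S_j(\xi)-e_{j,k}(\xi). \tag{7}$$

PROOF. Let $\nu_w(E)=m([w]\cap\pi^{-1}E)$. Clearly $\nu_w\le\mu$, and the invariance of $m$ gives $\nu_w\le\mu_w$. Hence $d\mu_w/d\mu$ and $d\mu/d\mu_w$ are positive, finite and reciprocal $\nu_w$-almost everywhere. Define
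$$S_j(\xi)=\log\frac{d\mu_{\xi|j}}{d\mu}(\pi\xi),\qquad S=S_1 .$$
Markov's inequality, applied to both derivatives for each word, gives $m\{|S_j|>t\}\le2l^je^{-t}$. So $S_j$ is integrable.

The measure $\nu_{wv}$ is dominated by each of $\mu$, $\mu_w$ and $\mu_{wv}$, and $\phi_w$ is a homeomorphism onto $C_w$. Thus, $\nu_{wv}$-almost everywhere,
$$\frac{d\mu_{wv}}{d\mu}=\frac{d\mu_w}{d\mu}\cdot\frac{d\mu_{wv}}{d\mu_w}=\frac{d\mu_w}{d\mu}\cdot\Big(\frac{d\mu_v}{d\mu}\circ\phi_w^{-1}\Big).$$
This shows that $S_j=\sum_{i<j}S\circ\sigma^i$. On $[i]$ we have
$$S(\xi)=\log\frac{d\nu_i}{d\mu}(\pi\xi)-\log\frac{d\nu_i}{d\mu_i}(\pi\xi).$$
These two derivatives are the conditional probabilities of $[i]$ given $\pi\xi$ and given $\pi\sigma\xi$, respectively. Hence $\int S\,dm=h$.

Now write $w=\xi|j$, $x=\pi\xi$ and $y=\pi\sigma^j\xi$, so that $x=\phi_w(y)$. Put
$$P_k(\xi)=\sup_{0<r<3r_*^k}\log\frac{\mu_w(B(x,r))}{\mu(B(x,5r))},\qquad Q_k(\xi)=\sup_{0<r<3r_*^k}\log\frac{\mu(B(x,r))}{\mu_w(B(x,5r))}.$$
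These functions are measurable, since by right continuity rational radii suffice. Lemma 3.1(a) bounds both $m\{P_0>t\}$ and $m\{Q_0>t\}$ by $l^je^{-t}$. So the functions
$$e_{j,k}=\max\{0,\ P_k-S_j,\ Q_k+S_j\}$$
are integrable. They decrease to $0$ almost everywhere by Lemma 3.1(b).

Let $v=(\sigma^j\xi)|k$ and $v'=(\sigma^j\xi)|(k+a)$, so that $10Dr_{v'}\le r_v$. For $r=r_{wv}/5$, (4) and (5) give
$$\phi_w^{-1}B(x,r)\supseteq B(y,r_v/(5D))\supseteq\widehat C_{v'}.$$
Therefore $\mu(\widehat C_{wv})\ge\mu(B(x,5r))\ge e^{-P_k}\mu(\widehat C_{v'})$, which proves (6). For $r=2r_{wv'}$ they give
$$\phi_w^{-1}B(x,5r)\subseteq B(y,10Dr_{v'})\subseteq\widehat C_v .$$
Therefore $\mu(\widehat C_{wv'})\le\mu(B(x,r))\le e^{Q_k}\mu(\widehat C_v)$, which proves (7). □

**Theorem 3.3.** *Let $\mu$ be the projection of an ergodic measure $m$ under a finite system of contractions of a complete metric space with bounded distortion. Then $I_k/k\to h$ almost everywhere, and $\mu$ is exact dimensional, of dimension $s=h/\chi$.*

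PROOF. By (6) and (7) with $j=1$, the functions $h^+=\limsup I_k/k$ and $h^-=\liminf I_k/k$ are invariant, hence almost everywhere constant. As $I_k$ is monotone in $k$, they can be computed along any arithmetic progression.

Fix $j>a$ and $K\ge0$. Iterating (6) and (7) gives
$$I_{K+a+n(j-a)}(\xi)\le I_{K+a}(\sigma^{nj}\xi)+\sum_{i=0}^{n-1}(S_j+e_{j,K})(\sigma^{ij}\xi),$$
$$I_{K+n(j+a)}(\xi)\ge\sum_{i=0}^{n-1}(S_j-e_{j,K})(\sigma^{ij}\xi).$$
The function $I_{K+a}$ is essentially bounded. Divide by $n$, apply Birkhoff's theorem to $\sigma^j$, which need not be ergodic, and integrate the limits. We obtain
$$(j-a)h^+\le jh+\int e_{j,K}\,dm,\qquad(j+a)h^-\ge jh-\int e_{j,K}\,dm .$$
Letting $K\to\infty$ and then $j\to\infty$ shows that $h^+=h^-=h$. The dimension formula follows from (5) and the definition of $\chi$. □

For Bernoulli measures the dimension is positive, by the same argument as in Euclidean space; compare [6].

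**Lemma 3.4.** *If $m$ is a Bernoulli measure with positive weights and $C$ is not a single point, then $s>0$.*

PROOF. Choose two points of $C=\operatorname{supp}\mu$ at distance $1$. A set of diameter at most $1/3$ misses one of the balls of radius $1/4$ about them. So there is $c\in(0,1)$ such that every such set has measure at most $1-c$.

Let $b=\min_ir_i/D$ and $\delta=b/(12D)$. Given $0<r\le1$, cut each sequence at the first word $w$ with $r_w\le r/2$. These words satisfy $r_w\ge br/2$, and $\mu=\sum_wm[w]\mu_w$. If $C_w$ meets $B(x,\delta r)$, then $C_w\subseteq B(x,r)$, and $\phi_w^{-1}B(x,\delta r)$ has diameter at most $1/3$. Summing over $w$ gives
$$\mu(B(x,\delta r))\le(1-c)\,\mu(B(x,r)).$$
Hence $s\ge\log(1-c)/\log\delta>0$. □

## 4 Self-Similar Measures and Mycielski-Regularity

We keep the assumptions of Section 3 and suppose that $h>0$. Extend $m$ to a stationary process $(\xi_i)_{i\in\mathbb Z}$. Call a set $\mathcal W$ of words of positive measure a *suffix code* if, almost surely, exactly one of the words $\xi_{1-k}\ldots\xi_0$, $k\ge0$, belongs to $\mathcal W$. Denote that word by $W$, and let $V=\xi_1\ldots\xi_J$. By stationarity,
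$$\Pr(W=w,\ V=v)=m[wv]\qquad(w\in\mathcal W,\ |v|=J).$$
The next lemma says that $I$ grows at nearly its average rate, or faster, immediately after $W$. The estimate is uniform over all codes.

**Lemma 4.1.** *Let $0<h'<h$ and $\epsilon>0$. There is $J\ge1$ such that, for every suffix code,*
$$\Pr\{I(WV)-I(W)\ge h'J\}\ge1-\epsilon .$$

PROOF. Let $\eta=(h-h')/3$, choose $\chi'\in(0,\chi)$ with $s\chi'>h-\eta$, and put $\delta=e^{-\chi'J}$. Call a word $v$ of length $J$ *typical* if
$$r_v\le\delta\quad\text{and}\quad\mu(B(y,11D\delta))\le e^{-(h-\eta)J}\ \text{ for all }y\in C_v .$$
If $v=\xi|J$ and $r_v\le\delta$, these balls lie in $B(\pi\xi,12D\delta)$. So by Theorem 3.3, $V$ is typical with probability tending to $1$ as $J\to\infty$.

Call $(w,v)$ *tame* if $v$ is typical and $m[wv]\le e^{\eta J}m[w]m[v]$. The random variable
$$\iota=\log\frac{m[WV]}{m[W]\,m[V]}$$
has mean $H(V)-H(V\mid W)$. Since $W$ is a function of the past, this mean is at most
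$$H(V)-H(V\mid\xi_i,\ i\le0)=H(V)-Jh_m=o(J),$$
where $h_m$ is the entropy rate of $m$. The negative part of $\iota$ is at most $e^{-\iota}$, whose mean is at most $1$. So $\iota^+$ has mean $o(J)$. By Markov's inequality, $(W,V)$ is tame with probability tending to $1$, uniformly over all codes.

Fix $w\in\mathcal W$. With $\nu_{wv}$ as in the proof of Lemma 3.2, define
$$\alpha=\frac1{m[w]}\sum_{v:\ (w,v)\text{ tame}}\nu_{wv},\qquad\beta(E)=\frac{\mu(E\cap\widehat C_w)}{\mu(\widehat C_w)} .$$
Suppose that $(w,v)$ is tame but $I(wv)-I(w)<h'J$. Let $y\in C_v$, $x=\phi_w(y)$ and $r=2r_{wv}$. Since $\widehat C_{wv}\subseteq B(x,r)\cap\widehat C_w$,
$$\beta(B(x,r))\ge e^{-h'J}.$$
If $v'$ is typical and $C_{wv'}$ meets $B(x,5r)$, then $C_{v'}$ meets $B(y,10D\delta)$ by (4), and so lies in $B(y,11D\delta)$. The cylinders $[v']$ of these words are disjoint subsets of $\pi^{-1}B(y,11D\delta)$. Hence
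$$\alpha(B(x,5r))\le e^{\eta J}\mu(B(y,11D\delta))\le e^{-\eta J}e^{-h'J}\le e^{-\eta J}\beta(B(x,r)).$$
By Lemma 3.1(a), the union of all such sets $C_{wv}$ has $\alpha$-measure at most $e^{-\eta J}$. So the sum of the corresponding $m[wv]$ is at most $e^{-\eta J}m[w]$. Sum over $w\in\mathcal W$ and take $J$ large. □

We come to the main result.

**Theorem 4.2.** *Let $\mu$ be the projection of an ergodic measure under a finite system of contractions of a complete metric space with bounded distortion, and suppose that $\mu$ has positive dimension. Then $\mu$ is mass-doubling, and so is every probability measure absolutely continuous with respect to $\mu$. All these measures therefore satisfy the bounds of Theorem 2.5, have moderated Voronoi tessellations, and are Mycielski-regular.*

PROOF. Fix $\kappa\ge1$ and $\epsilon\in(0,1)$. Put $h'=h/(1+\epsilon)$ and take $J$ from Lemma 4.1. For integers $j$ and $K$ let
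$$U=S_j^++e_{j,K},\qquad\overline Y=U/h'+J+a .$$
By the ergodic theorem, $S_j^+/j\to h$ in $L^1(m)$. We may therefore choose first $j$ and then $K$ so that
$$2\kappa\,r_*^{\,j/2-1-a}\le1,\qquad\big\|\overline Y/j-(1+\epsilon)\big\|_1\le\epsilon. \tag{8}$$
Let $t$ be any number larger than all the values $I(w)$ with $m[w]>0$ and $|w|<j+a+K$. The choices above do not depend on $t$.

For $0\le b<j$, let $\mathcal W_b$ consist of the words $w$ of positive measure such that

- $|w|\equiv b\pmod j$ and $I(w)>t$;
- $I(w')\le t$ for every proper suffix $w'$ of $w$ with $|w'|\equiv b\pmod j$.

A left-infinite sequence has at most one suffix in $\mathcal W_b$. Almost surely it has one, since
$$\Pr\{I(\xi_{1-k}\ldots\xi_0)>t\}=m\{I_k>t\}\to1 .$$
So $\mathcal W_b$ is a suffix code. Define
$$\mathcal K(\xi)=\Big\{k:\ \xi|k\in\bigcup_b\mathcal W_b,\ \ I_{k+J}(\xi)-I_k(\xi)\ge h'J\Big\},\qquad Y(\xi)=\operatorname{Card}\mathcal K(\xi).$$

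**Claim 4.3.** *$\int Y\,dm\ge(1-\epsilon)j$.*

PROOF. The $j$ codes are disjoint. The integral is therefore the sum of $m[wv]$ over all $b$, all $w\in\mathcal W_b$, and all $v$ of length $J$ with $I(wv)-I(w)\ge h'J$. By Lemma 4.1, each $b$ contributes at least $1-\epsilon$. □

**Claim 4.4.** *For almost every $\xi$, each $k\in\mathcal K(\xi)$ satisfies*
$$I_k(\xi)>t,\qquad I_{k-a}(\xi)\le t+U(\xi). \tag{9}$$
*Moreover, $Y\le\overline Y$ almost everywhere.*

PROOF. If $k\in\mathcal K(\xi)$, then $I_k(\xi)>t$, and so $k\ge j+a+K$. The definition of the code also gives $I_{k-j}(\sigma^j\xi)\le t$. Applying (6) with $k-j-a$ in place of $k$ proves (9).

Since $I_k\to\infty$, the set $\mathcal K(\xi)$ is finite. Suppose it is nonempty, with least element $k_0$ and greatest element $k_1$. At most $J+a$ of its elements exceed $k_1-a-J$. If there are $N>0$ others, sum $I_{k+J}-I_k$ over them. Each one-step increment of $I$ is nonnegative and is used at most $J$ times, so
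$$Nh'J\le J\big(I_{k_1-a}(\xi)-I_{k_0}(\xi)\big)\le JU(\xi).$$
Hence $Y\le U/h'+J+a$. □

The two claims and (8) give $\|\overline Y-Y\|_1\le3\epsilon j$, and so $\|Y/j-(1+\epsilon)\|_1\le4\epsilon$. Thus $m\{Y<j/2\}\le8\epsilon$. Also $U>2jh$ implies $\overline Y/j>2(1+\epsilon)$, so $m\{U>2jh\}\le\epsilon$.

Put $A=e^{2jh}$ and $u=e^{-t}/A$. Outside a set of measure at most $9\epsilon$, we now have $k_1-k_0\ge j/2-1$ and, by (9),
$$\mu(\widehat C_{\xi|k_0})<Au,\qquad\mu(\widehat C_{\xi|(k_1-a)})\ge u .$$
For $x=\pi\xi$, the second inequality together with (5) and (8) gives
$$\kappa R(x,u)\le2\kappa\,r_{\xi|(k_1-a)}\le r_{\xi|k_0}.$$
The first inequality and (5) then give $\mu(B(x,\kappa R(x,u)))<Au$. Every sufficiently small $u$ arises from an admissible $t$. This proves (1) with $9\epsilon$ in place of $\epsilon$, so $\mu$ is mass-doubling.

Finally, let $\nu\ll\mu$ be a probability measure. Neither measure has atoms, since $s>0$. By Lemma 3.1(a) and absolute continuity, for large $\theta$ the inequalities
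$$\mu(B(x,r))\le\theta\nu(B(x,5r)),\qquad\nu(B(x,r))\le\theta\mu(B(x,5r))$$
hold for all $r>0$, outside a set of arbitrarily small $\nu$-measure. Where they hold, $R_\nu(x,u)\le5R_\mu(x,\theta u)$, and hence
$$\nu(B(x,\kappa R_\nu(x,u)))\le\theta\,\mu(B(x,25\kappa R_\mu(x,\theta u))).$$
So (1) for $\mu$ and absolute continuity give (1) for $\nu$. □

**Corollary 4.5.** *Every self-similar measure generated by finitely many contracting similitudes of a complete metric space is exact dimensional, has moderated Voronoi tessellations, and is Mycielski-regular.*

PROOF. If $C$ is a point, the assertions are immediate. Otherwise apply Theorem 3.3, Lemma 3.4 and Theorem 4.2. □

### 4.1 Two Examples

Both examples live on one self-similar set, in which certain sets of small measure lie slightly closer to many points than those points lie to one another. This way of defeating differentiation goes back to Davies [4]. Here it must be made compatible with exact similitudes.

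Use the letters $0,1,2$. Call a word of length $\ell\ge1$ in the letters $0,1$ *marked* if its last $\lceil\ell/2\rceil$ letters are $0$. For distinct sequences $\xi,\xi'$, let $n$ be the first position at which they differ. Let $\tau=\tau(\xi,\xi')$ be the first position at or after $n$ at which either has a $2$. Put $\tau=\infty$ if there is no such position or if $\xi=\xi'$. Define
$$\rho(\xi,\xi')=\begin{cases}0,&\text{if }\tau=\infty,\\ 2^{-\tau},&\text{if $\xi_\tau=\xi'_\tau=2$ and one of $\xi_n\ldots\xi_{\tau-1}$, $\xi'_n\ldots\xi'_{\tau-1}$ is marked},\\ 2^{1-\tau},&\text{otherwise.}\end{cases}$$

We check the triangle inequality. The relation $\tau>k$ says that $\xi|k$ and $\xi'|k$ have the same longest prefix ending in $2$, taken to be empty if there is none. This is an equivalence relation, so among three sequences the two smallest values of $\tau$ agree. If all three values equal $k<\infty$, the distances lie in $[2^{-k},2^{1-k}]$.

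Suppose instead that $\tau(\xi,\xi')=\tau(\xi,\xi'')=k<\tau(\xi',\xi'')$. Either $\xi'|k=\xi''|k$, or neither of these words ends in $2$. In both cases
$$\rho(\xi,\xi')=\rho(\xi,\xi'')\ge2^{-k}\ge\rho(\xi',\xi'').$$
Thus $\rho$ is a pseudometric.

Let $C$ be the metric quotient. It is compact, because $\tau\ge n$ makes the quotient map continuous. Prefixing the letter $i$ defines a similitude $\phi_i$ of $C$ with ratio $1/2$, and the quotient map is the coding map $\pi$. The sequences with no $2$ form a single point $o$. The three images of the open set $C\setminus\{o\}$ are disjoint subsets of it, so the open set condition holds. If $w$ ends in $2$, then $C_w$ is open and $\pi^{-1}C_w=[w]$.

Call a word in $\{0,1\}^{4q}$ a *hub* if it ends in $q$ zeros.

**Claim 4.6.** *Let $w$ be any word, let $b\in\{0,1\}^{4q}$ end in $1$, and let $x\in C_{w2b2}$. Then $B(x,2^{-|w2b2|})$ is a union of pieces $C_{w2b'2}$ with $b'\in\{0,1\}^{4q}$. At least $2^{2q-1}$ of these words $b'$ are hubs, and at most $2q2^q$ are not.*

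PROOF. No suffix of $b$ is marked. By the definition of $\rho$, the ball therefore consists of $C_{w2b2}$ and those $C_{w2b'2}$ for which the suffix of $b'$ starting at its first difference from $b$ is marked. Let $\ell$ be the length of this suffix. The case $\ell=4q$ gives $2^{2q-1}$ words, all hubs. If $b'\neq b$ is not a hub, then $\ell<2q$, and each such $\ell$ gives at most $2^q$ words. □

**Example 4.7 (the density theorem fails).** Let $\mu$ be the self-similar measure on $C$ with weights $1/3$. A given interval of $4q+2$ positions reads $2b2$, with $b$ binary and ending in $1$, with probability $p_q=2^{4q-1}3^{-4q-2}$. It reads $2b2$ with $b$ a hub with probability $2^{1-q}p_q$.

For each $q\ge q_0$ select $\lceil1/p_q\rceil$ intervals of length $4q+2$, with all selected intervals disjoint. Let $E\subseteq C$ be the open set on which some selected interval reads $2b2$ with $b$ a hub. Then
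$$\mu(E)\le\sum_{q\ge q_0}2^{2-q}=2^{3-q_0}.$$
By the second Borel–Cantelli lemma, almost surely infinitely many selected intervals read $2b2$ with $b$ binary and ending in $1$. For each of these, Claim 4.6 gives a ball in which $E$ has relative measure at least $1-4q2^{-q}$. Hence
$$\limsup_{r\to0}\frac{\mu(E\cap B(x,r))}{\mu(B(x,r))}=1\quad\text{for $\mu$-almost every }x,$$
although $\mu(E)$ can be made arbitrarily small. The measure $\mu$ is nevertheless Mycielski-regular, by Corollary 4.5.

**Example 4.8 (positive dimension cannot be omitted).** Choose integers $N_1<N_2<\cdots$ inductively so that $2^{4q}N_q$ divides $N_{q+1}$, so that $N_q\ge2^q(4q+2)$, and so that, with $n_q=q2^{2q}N_q$,
$$n_q\,\frac{2N_q+4q'+2}{N_{q'}}\le2^{-q'}\qquad(q<q'). \tag{10}$$
Let $z$ have Haar distribution on the inverse limit of the groups $\mathbb Z/N_q\mathbb Z$. The map $z\mapsto z+1$ is ergodic.

A *window of level $q$* is an interval of integers $i$ on which $(z+i)\bmod N_q$ runs through $0,\ldots,4q+1$. Attach to it the word $2b2$, where $b$ consists of the last $4q$ binary digits of
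$$\big\lfloor((z+i)\bmod N_{q+1})/N_q\big\rfloor .$$
This number is constant on the window. Almost surely each position lies in finitely many windows. Let $\xi_i(z)$ be the letter assigned to $i$ by the highest of them, or $2$ if there is none. Then $\xi(z+1)=\sigma\xi(z)$, so the law $m$ of $\xi(z)$ is invariant and ergodic. Let $\mu$ be its projection to $C$.

Call $z$ *$q$-clean* if no window of level above $q$ meets $[1,2N_q]$. By (10), this fails with probability at most $2^{-q}/n_q$. Call the residue $d=z\bmod N_q$ *admissible* if position $1$ lies in no window of level $q$. This fails with probability at most $2^{-q}$.

Given an admissible $d$, the word $b$ of the first level-$q$ window to the right of position $1$ is uniform on $\{0,1\}^{4q}$. If $z$ is $q$-clean, then $\xi(z)$ begins with $w_d2b2$, where $w_d$ depends only on $q$ and $d$.

Conversely, if $z$ is $q$-clean and $\xi(z)$ begins with $w_d2b2$, then $z$ has residue $d$ and word $b$. Indeed, adjacent binary letters always come from the same window, because the word of every window begins and ends with $2$. So a run of $4q$ binary letters in $[1,2N_q]$ must fill the interior of a window of level $q$.

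Each pair $(d,b)$ has probability $2^{-4q}/N_q=q2^{-2q}/n_q$. Therefore a union of $k$ of the pieces $C_{w_d2b2}$ has measure within $2^{-q}/n_q$ of $kq2^{-2q}/n_q$. Let $E$ be the union of these pieces over all $q\ge4$, all admissible $d$ and all hubs $b$. Then
$$\mu(E)\le\sum_{q\ge4}2^{1-q}=\tfrac14 .$$

The pieces of level $q$ with $b$ ending in $1$ have total measure tending to $1/2$. For $x$ in one of them and $q\geq4$, the ball $B$ of Claim 4.6 satisfies
$$n_q\,\mu(B)\ge q/2-2^{-q},\qquad n_q\,\mu(B\setminus E)\le(2q^2+1)2^{-q}.$$
So with probability tending to $1$, uniformly in $x$, a sample of size $n_q$ meets $B$ and misses $B\setminus E$. The nearest sample point to $x$ then lies in $E$. For $f=1_E$ we conclude that
$$\liminf_{q\to\infty}\int\mu\{x:f_{n_q}(x)\ne f(x)\}\,d\lambda\ge\tfrac12-\tfrac14 .$$
Thus $\mu$ is not Mycielski-regular, and even the conclusion of Theorem 1.1 fails for it. By Theorem 4.2, its dimension is zero.

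### 4.2 Conclusion

The Euclidean setting, the open set condition and the choice of Hausdorff measure can all be removed from the theorem of [1]. For ergodic measures of finite systems with bounded distortion, exact dimensionality always holds, and positive dimension implies Mycielski-regularity. Both conclusions hold even where the density theorem fails. The proofs depend on shift invariance, and they do not address Mycielski's question for arbitrary Radon measures on $\mathbb R^d$.

## References

[1] Bass, J. J., *Mycielski-regular measures*, Real Anal. Exchange 37(2) (2011/2012), 363–374.

[2] Cérou, F. and Guyader, A., *Nearest neighbor classification in infinite dimension*, ESAIM Probab. Stat. 10 (2006), 340–355. See [15] for a corrected statement.

[3] Chaudhuri, K. and Dasgupta, S., *Rates of convergence for nearest neighbor classification*, arXiv:1407.0067.

[4] Davies, R. O., *Measures not approximable or not specifiable by means of balls*, Mathematika 18 (1971), 157–160.

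[5] Feng, D.-J. and Hu, H., *Dimension theory of iterated function systems*, Comm. Pure Appl. Math. 62 (2009), 1435–1500.

[6] Feng, D.-J. and Lau, K.-S., *Multifractal formalism for self-similar measures with weak separation condition*, J. Math. Pures Appl. 92 (2009), 407–428.

[7] Fremlin, D. H., *Problem GO*, version of 30.10.10, `https://www1.essex.ac.uk/maths/people/Fremlin/probGO.pdf`

[8] Györfi, L., Pestov, V. G., Walk, H. and Weiss, R., *On k-nearest-neighbor regression in metric spaces*, arXiv:2610.41896.

[9] Heinonen, J., *Lectures on Analysis on Metric Spaces*, Springer, 2001.

[10] Hutchinson, J. E., *Fractals and self-similarity*, Indiana Univ. Math. J. 30 (1981), 713–747.

[11] Ledrappier, F. and Young, L.-S., *The metric entropy of diffeomorphisms, Part II*, Ann. of Math. 122 (1985), 540–574.

[12] McDiarmid, C., *On the method of bounded differences*, in Surveys in Combinatorics, Cambridge Univ. Press, 1989, 148–188.

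[13] Mycielski, J., *Learning theorems*, cited from [1].

[14] Nazarov, F., Treil, S. and Volberg, A., *Weak type estimates and Cotlar inequalities for Calderón–Zygmund operators on nonhomogeneous spaces*, Internat. Math. Res. Notices 1998, no. 9, 463–487.

[15] Pestov, V. G., *Universal consistency of the k-NN rule in metric spaces and Nagata dimension. III*, arXiv:2512.17058.

[16] Stone, C. J., *Consistent nonparametric regression*, Ann. Statist. 5 (1977), 595–620.
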